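# How Closely Satisfiability Tests Can Track Small Errors in Plausible Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Buntine's logic $DP$ uses satisfiability tests to decide the consequences of defaults, or of likelihoods, and attaches a worst-case error bound to each conclusion. That bound can differ from the best valid one by an arbitrarily large factor. This paper determines how close such tests can come to the best bound for each individual inference. Consider $n$ defaults, or $n$ likelihoods, whose subscripts are at most $1/2$ and sum to $1-\sigma<1$. For $1\le k\le n$, a valid bound within a factor $(2^{n/k}/\sigma)^{O(1)}$ of the best is found with $2^{O(k)}$ times polynomially many tests. The same holds when sufficiently strong defaults are added to the likelihoods. Conversely, $2^k$ tests cannot guarantee a factor below $(3/2)^{\lfloor n/(4k+8)\rfloor}$. For Horn instances with $\sigma\ge1/2$ the factor $2^{O(n/\log n)}$ is reached in polynomial time, and $2^{o(n/\log n)}$ is impossible under the exponential time hypothesis.

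## 1 INTRODUCTION

A plausible conclusion is useful only if something is known about its reliability. Buntine (1991a, Theorems 2 and 3) supplies this information in two situations. For $n$ defaults with errors $\epsilon_i<\min(1/n,1/2)$, a conclusion is assigned the error $\sum_i\epsilon_i$. For $n$ likelihoods with lower bounds $e_i<1/n$, it is assigned the likelihood $(e/(1+e))^n$, where $e=\min_i e_i$. His algorithms need only test conjunctions built from the input propositions for satisfiability. The two formulas, however, ignore the structure of the inference, and can have the wrong order of magnitude. Tighter likelihood bounds, linear in some cases, appear in (Buntine, 1991b).

Related work is of three kinds. The first gives worst-case bounds. The sum bound is due to Adams (1966; 1975), who also treated disjunctions of conditionals, and so in effect mixtures of defaults and likelihoods (Adams, 1986). The second grades defaults by their order of magnitude as the errors tend to zero (Goldszmidt and Pearl, 1992; Bamber, 2000). The third finds exact bounds by linear programming (Adams and Levine, 1975; Nilsson, 1986). This takes polynomially many calls to an unrestricted NP oracle, but is NP-hard even for classes whose underlying logic is tractable (Georgakopoulos et al., 1988; Lukasiewicz, 2001). The dual program has been used to characterise entailment at a common probability threshold (Paris and Simmonds, 2009; Atserias et al., 2019).

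This paper keeps Buntine's kind of test and compares the resulting bound with the exact one, instance by instance and at the given numerical subscripts. One theorem covers both of his situations. It only needs the subscripts, each at most $1/2$, to sum to less than 1, and it also covers likelihoods mixed with sufficiently strong defaults. A second theorem shows that the trade-off between tests and accuracy is optimal, up to constants in the exponents and a polynomial factor in the number of tests. I know of no earlier result giving such a trade-off.

The second section fixes notation. The third states the theorems and proves the upper bound. The fourth constructs examples that prove the lower bounds, and the fifth discusses the scope of the results.

## 2 NOTATION

The sentences considered have the form

$$D\;=\;\Box U\ \wedge\ \bigwedge_l\Diamond W_l\ \wedge\ \bigwedge_{i\in I_D}(A_i\Rightarrow_{\epsilon_i}B_i)\ \wedge\ \bigwedge_{j\in I_L}(A_j\approx_{e_j}B_j).$$

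The defaults and likelihoods are called *rules*, and $I_D,I_L$ partition $\{1,\dots,n\}$. Their subscripts are rationals in $(0,1/2]$, of total bit length $\ell\ge n$. Put $p_i=1-\epsilon_i$ for a default and $p_i=e_i$ for a likelihood. A distribution satisfies $\Box U$ if $Pr(U)=1$, satisfies $\Diamond W$ if $Pr(W)>0$, and satisfies rule $i$ if

$$Pr(A_i\wedge B_i)\ge p_i\,Pr(A_i).$$

A *query* $(C,B)$ asks how probable $B$ must be given $C$. It receives the index 0, with $A_0=C$ and $B_0=\neg B$. A *world* is a truth assignment satisfying $U$. The indices in $\{0,\dots,n\}$ *verified* and *falsified* by a world $w$ are

$$V(w)=\{i:w\models A_i\wedge B_i\},\qquad F(w)=\{i:w\models A_i\wedge\neg B_i\}.$$

**Definition 1** *A test asks whether $U\wedge\bigwedge_{i=0}^n\theta_i(A_i,B_i)$ is satisfiable, where each $\theta_i$ is a truth function of two arguments.*

Buntine's algorithms use tests of this form. The algorithm below needs only the tests

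$$\tau(T,T'):\qquad U\wedge\bigwedge_{i\in T}(A_i\wedge B_i)\wedge\bigwedge_{j\notin T'}(A_j\to B_j),$$

which ask whether some world has $T\subseteq V(w)$ and $F(w)\subseteq T'$. An instance is *Horn* if $U$ is a Horn formula, each $A_i$ is a conjunction of atoms, and each $B_i$ is a literal, for $0\le i\le n$. Then $\tau(T,T')$ is a Horn satisfiability problem and takes polynomial time.

**Definition 2** *The sentence $D$ has margin $\sigma>0$ if one of the following holds.*

1. *There are no likelihoods, and $\sum_i\epsilon_i=1-\sigma$.*
2. *There is at least one likelihood, $\sum_j e_j=1-\sigma$, and every default has $\epsilon_i\le\Pi^{-6}$, where*
$$M=(10n)^3/\sigma,\qquad \Pi=\prod_{j\in I_L}M/e_j.$$

For $n\ge2$ and positive subscripts, the hypotheses of either of Buntine's theorems give a positive margin. The condition on mixtures is a finite version of the convention, in his qualitative logic $QDP$, that default errors are much smaller than likelihoods.

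## 3 THEORY

This section first expresses the best bound in terms of weights on the rules. The theorems come next, followed by the algorithm and its analysis.

### 3.1 SEMANTICS

Let $D_0$ be $D$ without its possibilities.

**Definition 3** *$R$ is the least $\rho\ge0$ such that every model of $D_0$ satisfies $Pr(C\wedge\neg B)\le\rho\,Pr(C\wedge B)$, and $R=\infty$ if there is none. The best error and the best likelihood are*

$$\delta^*=R/(1+R),\qquad f^*=1/(1+R),$$

*read as 1 and 0 when $R=\infty$. An error $\delta$ is $K$-accurate if $\delta^*\le\delta\le K\delta^*$. A likelihood $f$ is $K$-accurate if $f^*/K\le f\le f^*$.*

Suppose $D$ is consistent. Any model of $D_0$ becomes a model of $D$ when a small amount of a model of $D$ is mixed in. So $C\Rightarrow_\delta B$ follows from $D$ exactly when $\delta\ge\delta^*$, and $C\approx_f B$ follows exactly when $f\le f^*$. Buntine's formal definition of likelihood uses a strict inequality. For a sentence consistent under that reading, the same mixing shows that the extreme values are unchanged.

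A *weighting* is a pair $(x,\rho)$ with $x\in\mathbb R_{\ge0}^n$ and $\rho\ge0$. It defines

$$y_i=p_ix_i,\quad z_i=(1-p_i)x_i\quad(i\ge1),\qquad y_0=\rho,\quad z_0=1.$$

Write $u(S)=\sum_{i\in S}u_i$ for any vector $u$. For a world $w$ put $Z=z(V(w))$ and $Y=y(F(w))$, and call $\Delta=Z-Y$ its *deficit*. The next lemma is the standard duality.

**Lemma 1** *$R\le\rho$ if and only if, for some $x$, no world has a positive deficit under $(x,\rho)$.*

*Proof.* Let $\gamma_i(w)$ be $1-p_i$, $-p_i$ or 0 according as $w$ verifies rule $i$, falsifies it, or does neither. Let $\gamma_0(w)$ be $1$, $-\rho$ or 0 in the same way. Then $R\le\rho$ says that every nonnegative measure on worlds with $\int\gamma_i\ge0$ for all $i\ge1$ has $\int\gamma_0\le0$. By Farkas' lemma this holds exactly when $\gamma_0+\sum_ix_i\gamma_i\le0$ pointwise for some $x\ge0$. The left side is $\Delta$. ∎

### 3.2 THEOREMS

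**Theorem 2** *There are an absolute constant $c$ and a deterministic algorithm with the following property. Given a sentence $D$ with margin $\sigma$, a query, and an integer $1\le k\le n$, it uses $2^{O(k)}\ell^{O(1)}$ tests and other operations, and returns $\hat R$ with*

$$R\le\hat R\le KR,\qquad K=\left(2^{n/k}/\sigma\right)^c.$$

*Consequently:*

1. *The consistency of $D$, and whether a given necessity or possibility follows from it, are decided exactly, using one run per possibility in $D$ and at most two more.*
2. *The error $\delta=\hat R/(1+\hat R)$ is $K$-accurate for $C\Rightarrow B$.*
3. *The likelihood $f=1/(1+\hat R)$ is $K$-accurate for $C\approx B$.*
4. *On Horn instances with margin at least a fixed positive constant, $K=2^{O(n/\log n)}$ is achieved in polynomial time.*

The factor $K$ does not deteriorate as the subscripts tend to zero. Thus the output has the correct order of magnitude in all the subscripts at once, as long as the margin stays bounded away from zero.

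The *exponential time hypothesis* says that, for some $\eta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\eta v})$ (Impagliazzo and Paturi, 2001).

**Theorem 3** *Each statement below holds both for errors derived from defaults alone and for likelihoods derived from likelihoods alone.*

1. *Let $k\ge1$ and $n\ge4k+8$. Suppose an algorithm examines $U$ only through at most $2^k$ tests, and is $K$-accurate with probability at least $2/3$ on every instance with $n$ rules and margin at least $1/2$. Then $K\ge(3/2)^{\lfloor n/(4k+8)\rfloor}$.*
2. *Under the exponential time hypothesis, no deterministic polynomial-time algorithm is $2^{o(n/\log n)}$-accurate on all Horn instances with margin at least $1/2$.*
3. *Fix $\eta>0$. If the subscripts may sum to as much as $1+\eta$, an algorithm that examines $U$ only through tests needs $2^{\Omega(n)}$ of them to decide consistency.*

In particular, take margin at least $1/2$ and subscripts of polynomial length. For any budget of $Q$ tests between a sufficiently large polynomial and $2^{n/10}$, the best possible factor is $2^{\Theta(n/\log Q)}$.

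The proof of Theorem 2 has three steps. A small family of tests checks a weighting approximately. A weighting that passes is then shown to be repairable at a bounded cost in $\rho$. Finally, the ellipsoid method searches for a weighting that passes. Theorem 3 is proved in Section 4.

### 3.3 CHECKING A WEIGHTING

Fix a rational weighting. Let $\kappa(v)=\min(v,1/v)^{1/4}$, with $\kappa(0)=0$, and for $t>0$ define

$$\nu(t)=\frac{15}{k}\sum_{i=0}^n\bigl(\kappa(ky_i/t)+\kappa(kz_i/t)\bigr),\qquad N=1+\frac{60n}{k}.$$

The function $\nu$ measures how many weights lie near $t/k$. It satisfies

$$\nu(t')\le\lambda^{1/4}\nu(t)\ \text{ if }\ \tfrac1\lambda\le \tfrac{t'}t\le\lambda,\qquad 1+\nu(t)\le N,\qquad \sum_{a\in\mathbb Z}\nu(2^a)\le\frac{780n}{k}.\tag{1}$$

The last inequality holds because there are at most $4n$ weights, and $\sum_a\kappa(v2^{-a})\le2/(1-2^{-1/4})<13$. Put $\Gamma(t)=t(1+\nu(t))$ and $\Gamma(0)=0$.

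The next lemma rounds every set to a member of a small family. Trading enumeration for accuracy by grouping is familiar from exponential-time approximation (Cygan et al., 2009). What matters here is that the losses are summable over all scales, by (1).

**Lemma 4** *Let $u$ be $y$ or $z$. A family $\mathcal T_u$ of $2^{O(k)}n^{O(1)}$ sets can be listed, in $2^{O(k)}$ times polynomial time, such that every $S\subseteq\{0,\dots,n\}$ lies between two members $S^-\subseteq S\subseteq S^+$ satisfying, for $t=u(S)$,*

$$u(S^+)\le\Gamma(t),\qquad u(S^-)\ge t/(1+\nu(t))^2\ \text{ if } t>0.$$

*Proof.* For $t=0$ use the empty set and the set of indices of weight zero. Otherwise let $s$ be the power of two with $s\le t<2s$. Since $u_i\le t\le(n+1)u_i$ for some $i$, there are $O(n^2)$ candidates for $s$, and each is treated separately.

Compute a rational $m$ between $\nu(s)/15$ and $2\nu(s)/15$. By (1), $m\le\nu(t)/5$. Give index $i$ the *cost* $v_i=ku_i/s$. Then $S$ costs less than $2k$, and $\sum_i\kappa(v_i)\le km$. Call $i$ *small* if $v_i\le1$ and *large* otherwise. Small indices have $v_i\le\kappa(v_i)$, so their total weight is at most $ms$. Large indices have $\exp(-v_i)\le\kappa(v_i)$.

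One counting fact is used throughout. If objects have costs $c_i\geq0$ with $\sum_i\exp(-c_i)\le k+1$, then the number of sets of cost at most $2k$ is at most

$$\exp(2k)\prod_i(1+\exp(-c_i))\le\exp(3k+1).$$

These sets can be listed by backtracking.

Suppose $m\le1/2$. List the sets of large indices of cost at most $2k$, each with and without all the small indices. Let $S^-$ be the large part of $S$, and let $S^+$ be $S^-$ with all small indices added. Then $u(S^+)\le(1+m)t$ and $u(S^-)\ge(1-m)t\ge t/(1+2m)$, as required.

Now suppose $m>1/2$. To obtain $S^+$, divide each class $\{i:2^a<v_i\le2^{a+1}\}$, $a\ge0$, into as few groups as possible of size at most $\lceil m\rceil\le2m$. Give these groups cost $2^a$. Each index in the class has $\kappa(v_i)\ge\exp(-2^a)$. So the sum of $\exp(-\text{cost})$ over all groups is at most

$$\sum_{a\ge0}\exp(-2^a)+km/\lceil m\rceil\le1+k.$$

List the unions of groups of total cost at most $2k$, with the small indices added. The groups meeting $S$ give such a set $S^+$, and $u(S^+)\le4mt+ms\le5mt\le\Gamma(t)$.

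To obtain $S^-$, discard the indices with $v_i\le1/(4m^2)$. They have $v_i\le\kappa(v_i)/(2m)$, so their total weight is at most $s/2$. Every remaining index has $\exp(-v_i)\le2m\kappa(v_i)$, so these exponentials sum to at most $2km^2$. Deal the remaining indices, in sorted order, cyclically into $\lceil2m^2\rceil\le4m^2$ piles. In each pile the exponentials sum to at most $k+1$. List the subsets of each pile of cost at most $2k$. Some pile meets $S$ in a set $S^-$ of weight at least $t/(8m^2)\ge t/(1+\nu(t))^2$. ∎

For $t\ge0$ define

$$L_t=\{j\in I_L:x_j\le t\},\qquad H(t)=y(L_t)\le(1-\sigma)t.$$

There are at most $n+1$ different sets $L_t$. The check is given in Figure 1.

---

**Input:** A rational weighting $(x,\rho)$.
**Output:** *Accept*, or a linear inequality violated by $x$.
**Algorithm:** Let $T$ range over $\mathcal T_z$ and the singletons, $S$ over $\mathcal T_y$, and $L$ over the sets $L_t$. Put $T'=(S\cup L)\setminus T$. If $z(T)>y(T')$ and $\tau(T,T')$ is satisfiable, return the inequality $z(T)\le y(T')$. If this never happens, accept.

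Figure 1: The weight-checking algorithm

---

A returned inequality holds for every weighting without positive deficits, because some world has $T\subseteq V(w)$ and $F(w)\subseteq T'$.

Suppose instead that the weighting is accepted. Fix a world with $Z>0$, write $V,F$ for its two sets, and put

$$G(t)=y(F\setminus L_t),\qquad \zeta=\max\bigl(\{z(V^-)\}\cup\{x_i:i\in V\cap I_L\}\bigr).$$

Take $S=(F\setminus L_t)^+$ and $L=L_t$ in Figure 1. The world satisfies the test for any $T\subseteq V$. The choice $T=V^-$ therefore gives $z(V^-)\le H(t)+\Gamma(G(t))$. The choice $T=\{i\}$, for $i\in V\cap L_t$, gives $z_i\le H(t)-y_i+\Gamma(G(t))$. Since $x_i=y_i+z_i$,

$$v\le H(t)+\Gamma(G(t))\quad\text{for }t\ge v,\text{ when }v=\zeta\text{ or }v=x_i\text{ with }i\in V\cap I_L.\tag{2}$$

The choice $T=V^-$ with $t=0$ gives $Z/(1+\nu(Z))^2\le\Gamma(Y)$, so $Y>0$. If $\lambda=Z/Y>1$, then (1) yields both $\lambda\le\lambda^{1/2}(1+\nu(Y))^3$ and $\lambda\le\lambda^{1/4}(1+\nu(Z))^3$. Hence

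$$Z/Y\le(1+\nu(Y))^6,\qquad Z/Y\le(1+\nu(Z))^4.\tag{3}$$

### 3.4 REPAIRING A WEIGHTING

The remaining deficits are removed by adding truncated copies of $x$. A *cut* is a vector $x^t\ge0$, indexed by $t>0$. Its weights $y^t,z^t$ are defined as before, with $y_0^t=\rho$ but $z_0^t=0$. For a given world write $Y^t=y^t(F)$ and $\Delta_t=z^t(V)-Y^t$. The cuts, and a linear order on them, are specified in Lemmas 6 and 7.

Each power of two $t$ receives the *rate* $g_t=\exp(400\nu(t))$. In addition, at most 48 *special* values of $t$, chosen independently of the world, receive the rate

$$J=1+320N^{12}/\sigma^3.$$

A value of both kinds receives the larger rate. By (1), the product of all rates is at most

$$K_0=J^{48}\,3^{312000\lceil n/k\rceil}=(2^{n/k}/\sigma)^{O(1)}.$$

A cut $t$ with a rate *pays for* a world if, for some $b\ge0$:

- $\Delta\le b$, and $\Delta_{t'}\le b$ for every $t'$;
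- $\Delta_{t'}\le0$ for every $t'$ after $t$ in the order;
- $(g_t-1)\Delta_t\le-b$.

A world whose deficits $\Delta$ and $\Delta_t$ are all nonpositive is paid for with $b=0$.

**Lemma 5** *If every world is paid for, then $R\le K_0\rho$.*

*Proof.* Choose a paying cut for each world, and list the distinct chosen cuts in order as $t_1,\dots,t_r$. Put $P_a=\prod_{i\le a}g_{t_i}$, with $P_0=1$, and consider the weighting

$$\Bigl(x+\sum_a(P_a-P_{a-1})x^{t_a},\ P_r\rho\Bigr).$$

Its deficit is $\Delta+\sum_a(P_a-P_{a-1})\Delta_{t_a}$. At a world paid for by $t_a$, this is at most $P_{a-1}b+P_{a-1}(g_{t_a}-1)\Delta_{t_a}\le0$. Apply Lemma 1. ∎

**Lemma 6** *In case 1 of Definition 2, acceptance of $(x,\rho)$ implies $R\le K_0\rho$.*

*Proof.* Use the cuts $x_i^t=\min(x_i,t)$, ordered by decreasing $t$. Fix a world and put

$$E_t=\sum_{i\in(V\cup F)\setminus\{0\}}\epsilon_i\min(x_i,t)\le(1-\sigma)t.$$

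If a falsified rule $j\ge1$ has $x_j>t$, then $Y^t\ge(1-\epsilon_j)t$, so $\Delta_t\le E_t-t$. Otherwise $Y^t=Y$, so $\Delta_t\le\min(Z,E_t)-Y$. Thus always $\Delta_t\le\max(\Delta,0)$, and

$$\Delta_t\le E_t-t\le-\sigma t\qquad\text{for }t\le Y.$$

It remains to treat a world with $\Delta>0$. Taking $b=\Delta$, it suffices to find $t\le Y$ with $(g_t-1)\Delta_t\le-\Delta$.

Choose a weighted median $\bar x\geq0$ of the $x_i$, so that the rules with $x_i<\bar x$, and those with $x_i>\bar x$, each have total error at most $1/2$. Then $E_t\le\bar x+t/2$. Since $\epsilon_i\le1/2$, the sum of $\epsilon_ix_i$ over the rules in $V\cup F$ is at most $Z+Y\le2Z$. So if $\bar x>0$, also $E_t\le t/2+2tZ/\bar x$.

Suppose $Y\ge8\bar x$ or $Z\le\bar x/8$, and let $t$ be the power of two in $(Y/2,Y]$. Then $E_t\le3t/4$, so $\Delta_t\le-Y/8$. By (3), $\Delta\le Y(\exp(6\nu(Y))-1)$. The cut pays because

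$$g_t-1\ge\exp(48\nu(Y))-1\ge8\bigl(\exp(6\nu(Y))-1\bigr).$$

Otherwise $Y<8\bar x$ and $Z>\bar x/8$. Use the single special value $t=\bar x/(8N^6)$. By (3), $Z\le N^6Y$, so $t\le Y$ and $\Delta\le64N^{12}t$. Since $\Delta_t\le-\sigma t$, the rate $J$ suffices. ∎

For likelihoods the basic cut is $(x_j-t)_+=\max(x_j-t,0)$, and it must be applied in increasing order of $t$. The next proof reconciles the two opposite orders by dividing the scale into zones.

**Lemma 7** *In case 2 of Definition 2, acceptance of $(x,\rho)$ implies $R\le K_0\rho$.*

*Proof.* **Step 1: zones.** Likelihoods of weight zero keep weight zero and are ignored. Number the others $1,\dots,q$ so that $x_1\le\dots\le x_q$. Starting from $a_{q+1}=\infty$, define downwards

$$\hat x_j=\min(x_j/M,\ a_{j+1}),\qquad a_j=e_j\hat x_j/M.$$

Give likelihood $j$ the interval $[a_j,Mx_j]$, which contains $x_j$. A *zone* is a connected component of the union of these intervals, or a single positive number outside the union.

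Add the intervals in decreasing order of $j$, and measure lengths logarithmically. If $\hat x_j=x_j/M$, interval $j$ has length $\log(M^3/e_j)$. Otherwise its new part lies in $[a_j,a_{j+1}]$, of length $\log(M/e_j)$. So every zone $[s,s']$ has $s'\le\Pi^3s$.

Order the cuts by taking the zones from highest to lowest, and taking $t$ in increasing order within each zone.

**Step 2: cuts.** Let $[s,s']$ be the zone of $t$. Call a likelihood *low*, *middle* or *high* according as its interval is below, inside or above this zone. Call a default *high* if $x_i>s'\Pi^2$. Put

$$d_j=\min\Bigl(\hat x_j,\ s'\prod_{i\le j}M/e_i\Bigr)\qquad(1\le j\le q).$$

Then $d_j\le x_j/M$ and $d_j\le s'\Pi$. Also $e_jd_j\ge Md_i$ for $i<j$, since both sequences inside the minimum have this property. Define

$$x_j^t=\begin{cases}\min(x_j,s'\Pi^2)&\text{for a default},\\ x_j&\text{for a low likelihood},\\ d_j+(x_j-t)_+&\text{for a middle likelihood},\\ d_j&\text{for a high likelihood}.\end{cases}$$

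A middle index has $y_j^t\ge Ms$, and a high index has $y_j^t\ge Ms'$. A high default even has $y_j^t\ge Ms'\Pi$, because $\Pi\ge2M$. Every other index has $y_j^t=y_j$.

**Step 3: deficits of the cuts.** A world with $Z=0$ has no positive deficit under any cut, so fix a world with $Z>0$. For positive $v$ as in (2), taking $t=v$ there gives $G(v)\ge\sigma v/N$. Since $M\ge8n(n+1)N/\sigma$,

$$\text{some }j\in F\setminus L_v\text{ has }y_j\ge8nv/M.\tag{4}$$

Write $z^t(V)=Z_1+Z_2+Z_3$. Here $Z_1$ comes from the defaults and the low likelihoods, $Z_2$ from the terms $d_j$, and $Z_3$ from the terms $(x_j-t)_+$. A default contributes at most $\Pi^{-6}s'\Pi^2\le s/M$. A low likelihood has $x_j\le s/M$, and a middle one has $x_j\le s'/M$. Therefore

$$Z_1\le ns/M,\qquad Z_2\le Z/M,\qquad Z_3\le ns'/M,$$

and $Z_3=0$ if $t\ge\zeta$. These three parts compare with $Y^t$ as follows.

(a) *Always $Z_2\le Y^t/4$.* If $Z_2>0$, let $i$ be the last verified likelihood. It is not low, and $Z_2\le nd_i$. Take $j$ from (4) with $v=x_i$. If $j$ is a likelihood, then $j>i$ and $y_j^t\ge e_jd_j\ge Md_i$. If $j$ is a high default, then $y_j^t\ge Ms'\Pi\ge Md_i$. Otherwise $y_j^t=y_j\ge8nd_i$.

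(b) *$Z_1\le Y^t/4$ if $F$ contains a middle or high index, or if $2\zeta\ge s$.* If $F$ contains such an index, then $Y^t\ge Ms$. If not, (4) with $v=\zeta$ gives $Y^t\ge4ns/M$.

(c) *$Z_3\le Y^t/4$ if $F$ contains a high index, or if $2\zeta\ge s'$.* If $F$ contains a high index, then $Y^t\ge Ms'$. If not, take $j$ from (4) with $v=\zeta$. It is not middle, because middle likelihoods have $x_j\le s'/M\le\zeta$. So $Y^t\ge y_j\ge4ns'/M$.

Together these give

$$\Delta_t\le-Y^t/4\quad\text{if }2\zeta\ge s\text{ and either }t\ge\zeta\text{ or }2\zeta\ge s'.\tag{5}$$

Next, every cut has $\Delta_t\le b$, where $b=\max(\Delta,0)+Z/M$. If $F$ contains a high index, or if it contains a middle index and $Z_3=0$, then (a)–(c) give $\Delta_t\le0$. If $F$ contains neither kind, then $Y^t=Y$ and $\Delta_t\le\Delta+Z_2$. In the remaining case $F$ contains no high index, and some verified middle likelihood $i$ has $x_i>t$. Then

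$$Z_1+Z_3\le Z-(1-e_i)t,\qquad Y^t\ge Y-t\sum_{j\in I_L\setminus\{i\}}e_j\ge Y-(1-e_i)t,$$

and again $\Delta_t\le\Delta+Z_2$.

Finally, if $\Delta_t>0$, then by (5) either $2\zeta<s$, or $t<\zeta$ and $2\zeta<s'$. In both cases $t$ precedes all of $[\zeta,2\zeta]$ in the order. So it suffices to find $t\in[\zeta,2\zeta]$ with $(g_t-1)\Delta_t\le-b$.

**Step 4: a condition for payment.** Write $\nu_*=\nu(\zeta)$. Some $z_i$ lies in $[Z/(n+1),Z]$, so $\nu(Z)\ge1/M$. By (3), $\Delta\le4Z\nu(Z)$. Hence $b\le5Z\nu(Z)$.

If $Z\le\zeta$, then $Z\nu(Z)\le\zeta\nu_*$ by (1). If $\lambda=Z/\zeta>1$, then Lemma 4 gives $\lambda\le(1+\nu(Z))^2\le\lambda^{1/2}(1+\nu_*)^2$. So $\lambda\le(1+\nu_*)^4$, while $Z\nu(Z)\le\lambda^{5/4}\zeta\nu_*$. In both cases

$$b\le5\zeta\nu_*(1+\nu_*)^5.$$

Now suppose that $0<\eta\le1/2$ and

$$t\in[\zeta,2\zeta],\qquad H((1+\eta)t)\le(1-\eta)\zeta.\tag{6}$$

Put $G=G((1+\eta)t)$. By (2), $\Gamma(G)\ge\eta\zeta$. If $G\le\zeta$, then (1) gives $\Gamma(G)\le\sqrt{G\zeta}\,(1+\nu_*)$. So in any case $G\ge\eta^2\zeta/(1+\nu_*)^2$.

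If $F$ contains a high index, then $Y^t\ge Ms'\ge\zeta$. Otherwise every index counted in $G$ keeps at least the fraction $\eta/(1+\eta)\ge\eta/2$ of its weight. By (5), in both cases

$$\Delta_t\le-\frac{\eta^3\zeta}{8(1+\nu_*)^2}.$$

So a cut satisfying (6) pays for the world whenever

$$g_t-1\ge40\eta^{-3}\nu_*(1+\nu_*)^7.\tag{7}$$

**Step 5: choosing the cut.** Let $t_0$ be the power of two with $t_0/2<\zeta\le t_0$. If $H(2t_0)\le t_0/4$, then (6) holds with $t=t_0$ and $\eta=1/2$. So does (7), because

$$g_{t_0}-1\ge\exp(327\nu_*)-1\ge320\nu_*(1+\nu_*)^7.$$

Fewer than 16 powers of two have $H(2t_0)>t_0/4$, since $\sum_{a\in\mathbb Z}H(2^a)/2^a\le2\sum_je_j<2$. For each of them put $\eta=\sigma/2$, define

$$t_{r+1}=H((1+\eta)t_r)/(1-\eta),$$

and declare the positive values among $t_0,t_1,t_2$ special. This makes fewer than 48 special values.

We claim that $t_3\le t_0/2$. Place a mass $e_j(1+\eta)/(1-\eta)$ at each point $x_j/(1+\eta)$. The total mass is less than 1, and $t_{r+1}$ is the sum of mass times position over the points at most $t_r$. So the sequence decreases strictly while it is positive. Assume $t_3>0$, and let $\beta_r$ be the mass in $(t_{r+1},t_r]$. For $r=0,1$,

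$$0<t_{r+1}-t_{r+2}\le\beta_rt_r,\qquad t_{r+2}\le(1-\beta_r-\beta_{r+1})t_{r+2}+\beta_{r+1}t_{r+1}.$$

Hence $\beta_r>0$ and $\beta_rt_{r+2}\le\beta_{r+1}(t_{r+1}-t_{r+2})\le\beta_{r+1}\beta_rt_r$. So $t_2\le\beta_1t_0$ and $t_3\le\beta_2t_1$. One of $\beta_1,\beta_2$ is at most $1/2$, which proves the claim.

Thus $t_{r+1}<\zeta\le t_r$ for some $r\le2$. The special cut $t_r$ satisfies (6), and the rate $J$ satisfies (7). Every world is paid for, and Lemma 5 applies. ∎

### 3.5 COMPUTING THE BOUND

The search uses the following result (Grötschel et al., 1988, Theorem 6.4.1). Suppose a polyhedron in $\mathbb R^n$ is defined by rational inequalities, each of bit length at most $\phi$. Suppose an oracle, given a rational point, either confirms membership or returns a valid inequality that the point violates. Then emptiness can be decided in oracle-polynomial time in $n$ and $\phi$. Running this method with an approximate oracle goes back to Karmarkar and Karp (1982).

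*Proof of Theorem 2.* For a rational $\rho>0$, apply the method to the polyhedron of all $x\ge0$ for which $(x,\rho)$ has no positive deficit. Answer a point having a negative coordinate with the corresponding inequality $x_i\ge0$. Answer other points by Figure 1, and stop if it accepts.

On acceptance, $R\le K_0\rho$ by Lemma 6 or 7. If it never accepts, all the answers were legitimate, so emptiness is decided correctly. By Lemma 1, each run therefore establishes either $R>\rho$ or $R\le K_0\rho$.

Also by Lemma 1, a finite $R$ is the value of a linear program in $n+1$ nonnegative variables, with constraints of bit length $\ell^{O(1)}$. By Cramer's rule there is an explicit integer $\Lambda=\ell^{O(1)}$ such that $R$ is 0, is $\infty$, or lies in $[2^{-\Lambda},2^\Lambda]$. Make one run for each $\rho=2^a$ with $-\Lambda-\lceil\log_2K_0\rceil-1\le a\le\Lambda$. There are $\ell^{O(1)}$ such values.

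If every run reports $R>\rho$, return $\infty$. If the smallest $\rho$ reports $R\le K_0\rho$, return 0. Both answers are exact. Otherwise take the least $\rho$ reporting $R\le K_0\rho$, and return $\hat R=K_0\rho$. The preceding run showed $R>\rho/2$, so $R\le\hat R\le2K_0R$. This proves the main assertion, and parts 2 and 3 follow from Definition 3.

For part 1, the query $(W,\mathit{false})$ has $R=\infty$ if some model of $D_0$ gives $W$ positive probability, and $R=0$ otherwise. Models can be averaged, so $D$ is consistent exactly when $R=\infty$ for $W=\mathit{true}$ and for each $W_l$. A consistent $D$ entails $\Box C$ exactly when $R=0$ for $W=\neg C$. A sentence $D$ entails $\Diamond C$ exactly when $D\wedge\Box\neg C$ is inconsistent.

For part 4, take $k=\lceil\log_2(n+1)\rceil$. ∎

## 4 EXAMPLES

One family of examples shows both how much the worst-case bounds can lose and why Theorem 2 cannot be substantially improved.

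### 4.1 A CHAIN OF LOTTERIES

Let $\mathcal F$ be a family of subsets of $\{1,\dots,m\}$, and let $hm\le n$ and $\epsilon\le1/(2n)$. Use atoms $c_r$ and $b_{r,i}$ for $1\le r\le h$ and $1\le i\le m$, and put $c_0=\mathit{true}$. Write $b_r$ for the set of $i$ such that $b_{r,i}$ is true. Let $U$ assert, for every $r$,

$$c_r\to c_{r-1},\qquad c_r\to(b_r\in\mathcal F).$$

The *default chain* has the rules $c_{r-1}\Rightarrow_\epsilon b_{r,i}$ and the query $(\mathit{true},\neg c_h)$. The *likelihood chain* adds $b_{r,i}\to c_r$ to $U$, and has the rules $c_{r-1}\approx_\epsilon b_{r,i}$ and the query $(\mathit{true},c_h)$. Rules about fresh atoms, with subscript $\epsilon$, bring the number of rules up to $n$. The margin is at least $1/2$.

**Lemma 8** *For the default chain and the likelihood chain respectively:*

1. *If $\mathcal F$ contains a set and its complement, then $\delta^*\ge(2\epsilon)^h$ and $f^*\le(2\epsilon)^h$.*
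2. *If every member of $\mathcal F$ has at most $\alpha m$ elements, where $\epsilon\le\alpha<1$, then $\delta^*\le(\epsilon/(1-\alpha))^h$ and $f^*\ge(\epsilon/\alpha)^h$.*

*Proof.* For part 1, generate the stages in turn. Given $c_{r-1}$, choose each of the two complementary sets as $b_r$ with probability $\epsilon$, making $c_r$ true. With the remaining probability make $c_r$ and the atoms of all later stages false, and let $b_r$ be full for defaults and empty for likelihoods. Make the fresh atoms true. This is a model with $Pr(c_h)=(2\epsilon)^h$.

For part 2, sum the $m$ rules of stage $r$. For defaults this gives $(1-\alpha)m\,Pr(c_r)\le m\epsilon\,Pr(c_{r-1})$. For likelihoods it gives $m\epsilon\,Pr(c_{r-1})\le\alpha m\,Pr(c_r)$. Iterate over $r$. ∎

Under part 2, the true error is $O(\epsilon^h)$ as $\epsilon\to0$, whereas the sum bound is $n\epsilon$. The true likelihood is $\Omega(\epsilon^h)$, whereas Buntine's general bound has order $\epsilon^n$.

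### 4.2 A HIDDEN PAIR OF OUTCOMES

Hiding a random set is a standard device in oracle lower bounds (see, for instance, Feige et al., 2011).

*Proof of Theorem 3, part 1.* Put $m=4k+8$, $h=\lfloor n/m\rfloor$ and $\epsilon=1/(2n)$. Let $\mathcal F_0$ consist of all sets with at most $m/4$ elements. For a uniformly random set $S$, let $\mathcal F_S$ consist of $\mathcal F_0$, the set $S$ and its complement.

Fix a test. Let $S_r$ be the set of $i$ for which its condition on rule $(r,i)$ forbids $c_{r-1}\wedge\neg b_{r,i}$. These sets depend only on the test. Since $\mathcal F_0\subseteq\mathcal F_S$, the answers for the two families differ only if the test has a satisfying world under $\mathcal F_S$ and none under $\mathcal F_0$.

In such a world, $S_r\subseteq b_r$ whenever $c_r$ is true. Replacing all these $b_r$ by $S_r$ preserves the conditions of the test. The result cannot be a world for $\mathcal F_0$, so some $r$ with $c_r$ true has $|S_r|>m/4$. Let $r^*$ be the first stage with $|S_{r^*}|>m/4$, which depends only on the test. Then $c_{r^*}$ is true, so $S_{r^*}$ lies inside $S$ or inside its complement. This has probability at most $2\cdot2^{-(k+3)}$.

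Apply this bound to the at most $2^k$ tests that the algorithm makes under $\mathcal F_0$. With probability at least $3/4$, it receives the same answers under $\mathcal F_S$ and gives the same output. Since $1/4+1/3+1/3<1$, some output is $K$-accurate for both families. Lemma 8 with $\alpha=1/4$ gives $K\ge(3/2)^h$ for defaults and $K\ge2^h$ for likelihoods. ∎

*Proof of Theorem 3, part 3.* Use the same families with $h=1$, with $m=4k+8\le n-2$ as large as possible, and with $\epsilon\le\min(\eta,1/2)/n$. Replace two padding rules by rules with antecedent $\mathit{true}$ and subscript $1/2-\epsilon$. For a new atom $d$, their consequents are $d\vee c_1$ and $\neg d\vee c_1$ in the default chain. In the likelihood chain they are $d\wedge\neg c_1$ and $\neg d\wedge\neg c_1$. The subscripts sum to at most $1+\eta$.

The new rules force $Pr(c_1)\ge2\epsilon$ in the default chain and $Pr(c_1)\le2\epsilon$ in the likelihood chain. Under $\mathcal F_0$ the old rules force $Pr(c_1)\le4\epsilon/3$ and $Pr(c_1)\ge4\epsilon$ respectively, so both sentences are inconsistent. Under $\mathcal F_S$ both are satisfied by the model of Lemma 8, with $d$ an independent fair coin. The preceding argument shows that $2^k$ tests cannot distinguish the two cases. ∎

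### 4.3 HORN LOTTERIES

When the algorithm can read $U$, the hidden set is replaced by an encoded satisfying assignment. The encoding uses the product codes of Elias (1954).

*Proof of Theorem 3, part 2.* Let $\varphi$ be a 3-CNF formula on $v$ variables, and put $q=2\lceil\sqrt v\rceil$. The greedy Gilbert–Varshamov construction gives, in time $2^{O(q)}$, a binary linear code of length $q$, dimension at least $q/2$ and distance greater than $q/10$. The $q\times q$ matrices whose rows and columns are codewords form a space of dimension at least $v$. By Gaussian elimination, find $v$ positions on which these matrices take all possible values, and identify them with the variables of $\varphi$.

The ground set consists of the $m=2q^2$ pairs (position, bit). Close a set of pairs under the following rule: if it contains the entries of a codeword in at least $9q/10$ positions of a row or column, add the other entries of that codeword. Call the set *refuted* if its closure gives some position both bits, or contains values falsifying a clause of $\varphi$. Let $\mathcal F$ contain a set if either it or its image under flipping all bits is unrefuted.

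Refutation is computed by $2^{O(q)}$ definite Horn clauses on auxiliary atoms. At each stage $r$ use two copies of these clauses, one for $b_r$ and one for its flipped image. Add a clause forbidding $c_r$ together with both refutations. An assignment to the original atoms extends to satisfy these clauses exactly when $c_r\to(b_r\in\mathcal F)$. So both chains are Horn instances, of size $n^{O(1)}2^{O(\sqrt v)}$.

If $\varphi$ is satisfiable, the entries of a matrix encoding a satisfying assignment form an unrefuted set. Its complement is its flipped image, so both sets belong to $\mathcal F$.

Conversely, suppose an unrefuted set has at least $0.99q^2$ elements. It has at most one bit per position, so it omits at most $q^2/100$ positions. At most $q/10$ rows omit more than $q/10$ positions. The closure completes all the other rows, and then all the columns. It therefore assigns every variable without falsifying a clause, and $\varphi$ is satisfiable. Hence, for unsatisfiable $\varphi$, Lemma 8 applies with $\alpha=0.495$.

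Take $h=\lfloor n/m\rfloor$ and $\epsilon=1/(2n)$. By Lemma 8, a $K$-accurate bound with $K<1.01^h$ decides $\varphi$, by comparison with $(2\epsilon)^h$. Fix any $\eta>0$ and put $n=\lceil2^{\eta v}\rceil$. Since $m=O(v)$, we have $h=\Omega(\eta n/\log n)$. A polynomial-time $2^{o(n/\log n)}$-accurate algorithm would then decide $\varphi$, for large $v$, in time $2^{O(\eta v+\sqrt v)}$. The implied constant does not depend on $\eta$, so this contradicts the exponential time hypothesis. ∎

## 5 CONCLUSION

For sentences with a positive margin, satisfiability tests determine the best strength of a conclusion up to a factor that depends only on the number of rules, the margin and the effort spent. Three aspects of the result deserve comment.

### 5.1 TWO KINDS OF CUT

Buntine remarked that his default and likelihood theorems look alike although their proofs differ. Here a single algorithm serves both. Its analysis rests on the two halves of the identity $x=\min(x,t)+(x-t)_+$. The first half repairs weights on defaults, working downwards through the scales. The second repairs weights on likelihoods, working upwards.

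### 5.2 MIXING THE OPERATORS

For either operator alone, Theorem 3 shows that the limit 1 on the sum of the subscripts cannot be raised. No such claim is made for the condition $\epsilon_i\le\Pi^{-6}$ on mixtures. The weakest separation between defaults and likelihoods under which Theorem 2 survives is left open.

### 5.3 THE COST OF ACCURACY

The constants in Theorem 2 are large and have not been optimised, and the algorithm makes more tests than Buntine's quadratic number. His bounds remain cheaper, and where both methods apply one can report the better answer. The optimality proved here is asymptotic: at margin at least $1/2$, polynomial time on Horn instances achieves the factor $2^{O(n/\log n)}$, and under the exponential time hypothesis the order of that exponent cannot be reduced.
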